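\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cW}{{\cal W}}
\newcommand{\RG}{{\cal R}_{\rm G}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\ub}{\bar u}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks[1]

\begin{document}
\title{Capacity region of the Gaussian broadcast phase of a multi-pair bi-directional relay network whose base station has the strongest link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay that connects one base station with $m$ terminals must broadcast downlink messages to the terminals and uplink messages to the base station, while every receiver already knows what it sent. We determine the exact capacity region of this scalar Gaussian broadcast channel for every $m$, provided that the link from the relay to the base station is at least as strong as each link from the relay to a terminal. The result also holds when each terminal knows an arbitrary subset of the uplink messages and the base station knows an arbitrary subset of the downlink messages. The region is described by log-determinant inequalities in one $m\times m$ covariance matrix, and a Gaussian Marton code achieves it without time sharing. The converse rests on a new extremal inequality for two crossing chains of sets of terminals, proved with a two-dimensional array of auxiliary noise levels. Under the same assumption on the links, we obtain the decode-and-forward capacity region of the two-phase multiple access broadcast protocol. The assumption cannot be dropped: with three terminals and sufficiently low SNR, one terminal with any fixed advantage over the base station can make the formula strictly too small.
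\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Goal and motivation}
Kim, Smida and Devroye \cite{KSD} introduced a half-duplex network in which a base station exchanges messages with each of $m$ terminals through one relay. Their four protocols all end with a phase in which the relay transmits and all other nodes listen. For this phase they combined network coding with Marton's scheme, and they compared the resulting rates with cut-set bounds. The bounds do not meet. We ask what the relay can deliver in this phase and how it should do so.

For $m=1$ each direction attains its point-to-point capacity. For $m\ge2$ an uplink message is side information at one terminal and interference at the others. The receivers are then ordered by their noise levels but not by what they can decode, and the entropy power converse for degraded channels \cite{Bergmans} no longer suffices.

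We solve the Gaussian problem for every $m$ when the base station is the strongest receiver. This is the natural situation for a fixed relay with a good backhaul link, and it holds for both channel matrices evaluated in \cite{KSD}.

\subsection{Related work}
1. {\bf Broadcasting with message side information.} The capacity region is known when every receiver decodes all the messages it lacks \cite{Tuncel,Oechtering,KramerShamai}, and for two Gaussian receivers with any side information \cite{Wu}. For three Gaussian receivers, Yoo, Liu and Xue \cite{YLX} found it to within a constant gap. Of the 64 three-receiver configurations with private messages, Sima and Chen \cite{SimaChen} solved 46, and Asadi, Ong and Johnson \cite{AOJ} solved 52. Among the cases they leave open is the one in which the strongest and weakest receivers know each other's messages. That case is already contained in our problem with $m=2$.

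2. {\bf Relaying for several pairs.} When the pairs have distinct end points, the capacity region is known for the linear deterministic model \cite{Sezgin}. For Gaussian networks there are constant-gap results for two pairs \cite{Sezgin,Yuan} and for symmetric clusters of users \cite{Gunduz}.

3. {\bf Methods.} Our code is Marton's \cite{Marton}, with codewords indexed also by known messages as in \cite{Tuncel}. Marton coding is not optimal for general broadcast channels \cite{HLL}. Our converse borrows three ideas.
\begin{itemize}
\item Ozarow \cite{Ozarow} introduced an artificial noisy observation that makes two optimal Gaussian variables conditionally independent. Chen \cite{Chen} used a sequence of such observations along one chain of sets, and Gohari and Nair \cite{GohariNair} developed auxiliary receivers for channel coding.
\item Costa \cite{Costa} proved that entropy power is concave in the variance of added Gaussian noise. Liu, Liu, Poor and Shamai \cite{LLPS} used this property in broadcast converses.
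\item Weingarten, Steinberg and Shamai \cite{WSS} built a converse from the optimality conditions of the best Gaussian scheme.
\end{itemize}

\subsection{Our contributions}
1. We prove an inner bound for discrete memoryless channels with any number of terminals (Theorem~\ref{thm:inner}). It replaces the network-coded region of \cite{KSD}, which is not achievable as stated (Remark~\ref{rem:ksd}).

2. We prove an extremal inequality (Theorem~\ref{thm:chains}). At a boundary point, the downlink constraints and the uplink constraints order the terminals in two different ways, so an induction along one ordering is not available. We arrange the two orderings along the sides of a grid and assign a noise level to each cell by a local recursion. The optimality conditions then force a Gaussian conditional independence in every cell. This is the main new step.

3. We determine the Gaussian capacity region for every $m$ when the base station is the strongest receiver (Theorem~\ref{thm:main}). In the model of \cite{KSD}, let $d_i$ and $u_i$ be the downlink and uplink rates of terminal $i$, let $p_i=1/(1+{\rm SNR}_i)$, with index $0$ for the base station, and let $J$ be the all-ones matrix. The region is the closure of the union, over covariance matrices $K$, of the rates that satisfy
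\begin{align*}
\sum_{i\in T}d_i\le\log\frac{\det(K_T+J)}{\prod_{i\in T}(K_{ii}+p_i)},\qquad
\sum_{i\in T}d_i+\sum_{i\notin T}u_i\le\log\frac{\det(K_T+p_0J)}{p_0\prod_{i\in T}(K_{ii}+p_i)}
\end{align*}
for every set $T$ of terminals. Under the same assumption, this gives the decode-and-forward capacity region of the two-phase protocol of \cite{KSD} (Corollary~\ref{cor:fmabc}).

4. We show that the formula can fail when a single terminal is stronger than the base station (Theorem~\ref{thm:sharp}). We do not determine the capacity region in that case.

\subsection{Outline}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:inner} gives the achievable rate regions and Section~\ref{sec:outer} the outer bound. Section~\ref{sec:capacity} shows that they coincide. Section~\ref{sec:sharp} examines a terminal that is stronger than the base station, and Section~\ref{sec:conclusion} concludes. The coding argument and a low-SNR calculation are in the Appendices.

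\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations and definitions}
The base station is node $0$ and the terminals form the set $\cB=\{1,\dots,m\}$. Logarithms are natural. For a vector $d$ we write $d(T)=\sum_{i\in T}d_i$.

The relay holds a set $\cW$ of independent uniform messages of two kinds.
\begin{itemize}
\item The {\em downlink} message $D_i$, of rate $d_i$, is wanted by terminal $i$. No terminal knows it in advance. The base station may or may not know it.
\item The {\em uplink} messages $U_1,\dots,U_L$, of rates $u_1,\dots,u_L$, are wanted by the base station. Each is known in advance to an arbitrary set of terminals.
\end{itemize}
Let $\cW_i$ consist of $D_i$ and the messages known to terminal $i$. Put $\cW(T)=\bigcup_{i\in T}\cW_i$, and define
\[
\ub(T):=\text{the total rate of the messages outside $\cW(T)$ that the base station does not know.}
\]
The function $\ub$ is a constant minus a weighted coverage function, so it is supermodular. In the {\em own-message model} of \cite{KSD} we have $L=m$, terminal $i$ knows only $U_i$, and the base station knows every $D_i$. There $\ub(T)=u(\cB\setminus T)$.

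A code of length $n$ maps $\cW$, possibly at random, to a channel input $\bX$. Each node decodes from its channel output and the messages it knows. A rate tuple $R=(d,u)$ is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region $\cC$ is the closure of the set of achievable tuples. It is convex by time sharing.

\subsection{Channel model}
In the Gaussian channel, node $i\in\{0\}\cup\cB$ receives $Y_i=h_iX+Z_i$, where $h_i\ne0$ and $Z_i\sim{\cal CN}(0,1)$. The input has average power at most $P$. Put
\[
p_i:=\frac1{1+|h_i|^2P}\in(0,1).
\]
After rescaling, the power constraint reads $E\|\bX\|^2\le n$, and node $i$ observes a copy of $\bY(p_i)$, where
\[
\bY(p):=\sqrt{1-p}\,\bX+\sqrt p\,\bZ,\qquad \bZ\sim{\cal CN}(0,I_n),\qquad 0<p\le1 .
\]
The base station is the strongest receiver when
\begin{align}
p_0\le p_i\quad\text{for all }i\in\cB. \label{eq:strong}
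\end{align}

For a real symmetric $m\times m$ matrix $K$, put $M(p):=K+pJ$, and let $M_T(p)$ be its principal submatrix on $T$. We set $\det M_\emptyset=1$, and we pad $M_T(p)^{-1}$ with zeros to size $m\times m$. Since $J$ has rank one, {\em every minor of $M(p)$ is affine in $p$}. When the determinants below are positive, define
\begin{align}
\alpha_K(T)&:=\log\det M_T(1)-\sum_{i\in T}\log(K_{ii}+p_i),\label{eq:alpha}\\
\beta_K(T)&:=\log\det M_T(p_0)-\sum_{i\in T}\log(K_{ii}+p_i)-\log p_0.\label{eq:beta}
\end{align}
Let $\RG$ be the closure of the set of nonnegative rate tuples for which there is a matrix $K\succeq0$ with $K+J\succ0$ and
\begin{align}
d(T)&\le\alpha_K(T),\label{eq:Ga}\\
d(T)+\ub(T)&\le\beta_K(T)\label{eq:Gb}
\end{align}
for all $T\subseteq\cB$.

\section{Achievable rate regions}
\label{sec:inner}

\subsection{Discrete memoryless channel}

\begin{theorem}
\label{thm:inner}
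For a discrete memoryless broadcast channel $p(y_0,\dots,y_m|x)$ and any distribution $p(v_1,\dots,v_m,x)$, the capacity region contains every nonnegative rate tuple such that
\begin{align}
d(T)&\le H(V_T)-\sum_{i\in T}H(V_i|Y_i),\label{eq:Da}\\
d(T)+\ub(T)&\le H(V_T)-\sum_{i\in T}H(V_i|Y_i)+I(X;Y_0|V_T)\label{eq:Db}
\end{align}
for all $T\subseteq\cB$.
\end{theorem}

The proof is in Appendix~\ref{app:inner}. Inequalities \eqref{eq:Da} are Marton's. Inequalities \eqref{eq:Db} let the base station decode all codewords jointly.

\begin{remark}
\label{rem:ksd}
The FMABC-N region \cite[Theorem~4]{KSD} has the constraints $u(T)<I(V_T;Y_0,V_{\cB\setminus T})$ in place of \eqref{eq:Db}. These are not sufficient. Take $m=2$ and let $Y_0=Y_1=Y_2=V_1=V_2=X$ be a uniform bit. The closure of that region then contains the point at which $d_2$ and $u_1$ both equal one bit and $d_1=u_2=0$. But terminal 2 can decode $D_2$ and then imitate the base station to decode $U_1$, so $d_2+u_1$ is at most one bit.
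\end{remark}

\subsection{Gaussian noise channel}

\begin{corollary}
\label{cor:inner}
For all channel gains, $\RG\subseteq\cC$.
\end{corollary}

\begin{IEEEproof}
Let $X\sim{\cal CN}(0,1)$ and $V_i=X+N_i$, where $(N_1,\dots,N_m)\sim{\cal CN}(0,K)$ is independent of $X$. We have ${\rm Var}(X|Y(p))=p$, so the covariance of $V_\cB$ given $Y(p)$ is $M(p)$. Also $I(X;Y_0|V_T)=-\log p_0-I(V_T;Y_0)$. Hence \eqref{eq:Da} and \eqref{eq:Db} become \eqref{eq:Ga} and \eqref{eq:Gb}.

The passage to Gaussian variables with a power constraint is the usual quantization argument \cite[Section~3.4]{EK}. It applies because the right side of \eqref{eq:Da} is $\sum_{i\in T}I(V_i;Y_i)$ minus the total correlation of $V_T$. Quantization does not increase the total correlation, and the other terms are lower semicontinuous as the quantizers are refined.
\end{IEEEproof}

\section{Outer bound}
\label{sec:outer}

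In this section $\bX$ is any random vector, jointly distributed with the messages, with $E\|\bX\|^2\le n$. For a set of messages $\cA\subseteq\cW$ define
\[
F_\cA(p):=\frac1n h(\bY(p)|\cA)-\log\pi e .
\]

\subsection{Output entropies}

\begin{lemma}
\label{lem:F}
The functions $F_\cA$ have the following properties.
\begin{enumerate}
\item $F_\cA(1)=0$, $F_\cA(p)\le0$, and $F_\cA(p)-\log p=\frac1nI(\bX;\bY(p)|\cA)$.
\item For fixed $p$, $F_\cA(p)$ is nonincreasing and submodular in $\cA$.
\item $\exp F_\cA(p)$ is continuous and concave on $(0,1]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part 1 follows from the definition and the power constraint. For part 2, conditioning reduces entropy, and
\[
h(\bY|\cA)=h(\bY)+H(\cA|\bY)-H(\cA).
\]
Here $H(\cA|\bY)$ is submodular, and $H(\cA)$ is additive because the messages are independent.

For part 3 we use Costa's theorem \cite{Costa}: if $\bX$ is a random vector in $\mathbb R^k$ with finite second moments and $\bZ$ is independent white Gaussian noise, then $\exp(\frac2k h(\bX+\sqrt t\,\bZ))$ is concave in $t>0$. Fix a value $w$ of $\cA$ and take $k=2n$. Let $N_w(t)$ be this concave function under the conditional law of $\bX$. Then
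\[
\exp\Big(\frac1n h(\bY(p)|\cA=w)\Big)=(1-p)\,N_w\Big(\frac p{1-p}\Big),
\]
which is concave on $(0,1)$, being a perspective of $N_w$. Up to a constant factor, $\exp F_\cA$ is a weighted geometric mean of these functions over $w$, so it is concave too. Continuity at $p=1$ follows from $\log p\le F_\cA(p)\le0$.
\end{IEEEproof}

\subsection{An extremal inequality for two chains}
Let
\[
\cB=S_0\supset S_1\supset\dots\supset S_m=\emptyset,\qquad \cB=T_0\supset T_1\supset\dots\supset T_m=\emptyset
\]
be two chains, each of which loses one terminal at each step. Let $\gamma_a,\nu_b\ge0$ be weights for $0\le a,b<m$, and put
\[
\lambda_i:=\sum_{a:\,i\in S_a}\gamma_a+\sum_{b:\,i\in T_b}\nu_b .
\]

\begin{theorem}
\label{thm:chains}
Assume \eqref{eq:strong} and $\gamma_0>0$. Suppose that a real symmetric matrix $K$ satisfies $M(p_0)\succ0$ and
\begin{align}
\sum_a\gamma_aM_{S_a}(1)^{-1}+\sum_b\nu_bM_{T_b}(p_0)^{-1}={\rm diag}\Big(\frac{\lambda_i}{K_{ii}+p_i}\Big)_{i\in\cB}.\label{eq:stat}
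\end{align}
Then, for every $n$ and every $\bX$,
\begin{multline}
\frac1n\sum_i\lambda_iI\big(D_i;\bY(p_i)\,\big|\,\cW_i\setminus\{D_i\}\big)+\frac1n\sum_b\nu_bI\big(\bX;\bY(p_0)\,\big|\,\cW(T_b)\big)\\
\le\sum_a\gamma_a\alpha_K(S_a)+\sum_b\nu_b\beta_K(T_b).\label{eq:extremal}
\end{multline}
\end{theorem}

Condition \eqref{eq:stat} says that $K$ is a stationary point of the right side of \eqref{eq:extremal}. So every stationary point bounds the performance of all codes.

\begin{IEEEproof}
{\em Step 1: A summation identity.} For $0\le a,b\le m$ put
\[
G_{a,b}:=S_a\cap T_b,\qquad \omega_{a,b}:=\sum_{a'<a}\gamma_{a'}+\sum_{b'<b}\nu_{b'} .
\]
Note that $\omega_{0,0}=0$ and that $\omega_{a,b}>0$ for $a\ge1$. We will choose noise levels $\tau_{a,b}\in[p_0,1]$ with boundary values
\[
\tau_{a,0}=1\quad(a\ge1),\qquad \tau_{0,b}=p_0\quad(b\ge0).
\]
Let $f_{a,b}$, $0\le a,b\le m$, be scalar or matrix valued functions on $[p_0,1]$. Suppose that they equal one function $f_\emptyset$ whenever $a=m$ or $b=m$. For a {\em cell} $1\le a,b\le m$ define
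\[
\Box_{a,b}f:=\big(f_{a-1,b}+f_{a,b-1}-f_{a-1,b-1}-f_{a,b}\big)(\tau_{a,b}).
\]
For a {\em vertex} $0\le a,b<m$ define
\begin{multline*}
\Diamond_{a,b}f:=\omega_{a,b}f_{a,b}(\tau_{a,b})+\omega_{a+1,b+1}f_{a,b}(\tau_{a+1,b+1})\\
-\omega_{a+1,b}f_{a,b}(\tau_{a+1,b})-\omega_{a,b+1}f_{a,b}(\tau_{a,b+1}).
\end{multline*}
Thus a cell compares four functions at one noise level, and a vertex compares one function at four noise levels. We claim that
\begin{align}
\sum_{\rm cells}\omega_{a,b}\Box_{a,b}f+\sum_{\rm vertices}\Diamond_{a,b}f+\sum_a\gamma_af_{a,0}(1)+\sum_b\nu_bf_{0,b}(p_0)=\omega_{m,m}f_\emptyset(\tau_{m,m}).\label{eq:sum}
\end{align}
To see this, collect the terms of the first two sums that carry the factor $\omega_{a,b}$.
\begin{itemize}
\item For $1\le a,b<m$, the four adjacent vertices cancel the cell.
\item If $a,b\ge1$ and exactly one of them equals $m$, what remains is $f_\emptyset-f_\emptyset=0$.
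\item For $a=b=m$, what remains is the right side of \eqref{eq:sum}.
\item The terms with $b=0$ add up to $\sum_{a<m}(\omega_{a,0}-\omega_{a+1,0})f_{a,0}(1)$, which cancels the third sum. In the same way, the terms with $a=0$ cancel the fourth.
\end{itemize}

{\em Step 2: The noise levels.} For each vertex, the function $\ell_{a,b}(p):=\det M_{G_{a,b}}(p)$ is affine and positive on $[p_0,1]$. Hence
\[
\phi_{a,b}(p):=\frac{p-p_0}{\ell_{a,b}(p)}
\]
is continuous and strictly increasing there. The functions $\ell_{a,b}$ and $p-p_0$ span all affine functions. Therefore
\begin{align}
\ell/\ell_{a,b}\text{ is an affine function of }\phi_{a,b}\text{ for every affine function }\ell.\label{eq:affine}
\end{align}

We define $\tau_{a+1,b+1}$ by the equation $\Diamond_{a,b}\phi=0$, in increasing order of $a+b$. We show at the same time that
\begin{align}
\tau_{a,b}\text{ and }\tau_{a+1,b+1}\text{ both lie in }[\tau_{a,b+1},\,\tau_{a+1,b}].\label{eq:order}
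\end{align}
The inequality $\tau_{a,b}\le\tau_{a+1,b}$ follows from the boundary values if $b=0$, and otherwise from \eqref{eq:order} at the vertex $(a,b-1)$. Likewise, $\tau_{a,b+1}\le\tau_{a,b}$ follows from the boundary values or from \eqref{eq:order} at $(a-1,b)$. Let $z_-\le z\le z_+$ be the values of $\phi_{a,b}$ at $\tau_{a,b+1}$, $\tau_{a,b}$ and $\tau_{a+1,b}$. The equation $\Diamond_{a,b}\phi=0$ reads
\[
\phi_{a,b}(\tau_{a+1,b+1})=\frac{\omega_{a,b}(z_++z_--z)+\gamma_az_++\nu_bz_-}{\omega_{a,b}+\gamma_a+\nu_b}.
\]
The right side is a convex combination of points of $[z_-,z_+]$. So there is a unique solution, and it satisfies \eqref{eq:order}.

The four signed weights in $\Diamond_{a,b}$ add up to zero. Consequently
\begin{align}
\Diamond_{a,b}f&=0\quad\text{if $f_{a,b}$ is an affine function of $\phi_{a,b}$},\label{eq:dzero}\\
\Diamond_{a,b}f&\ge0\quad\text{if $f_{a,b}$ is a concave function of $\phi_{a,b}$}.\label{eq:dpos}
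\end{align}
For \eqref{eq:dpos}, subtract the chord over $[z_-,z_+]$ and use \eqref{eq:order}.

{\em Step 3: Stationarity makes every cell tight.} For the cell $(a,b)$, write $\{i\}=S_{a-1}\setminus S_a$, $\{j\}=T_{b-1}\setminus T_b$ and $G=G_{a-1,b-1}$. The other three sets of the cell are $G\setminus\{i\}$, $G\setminus\{j\}$ and $G\setminus\{i,j\}$. There are three types of cell:
\begin{itemize}
\item an {\em idle} cell has $i\notin G$ or $j\notin G$;
\item a {\em crossing} cell has $i\ne j$ and $i,j\in G$;
\item the {\em cell of terminal $i$} has $i=j$. Each terminal has exactly one such cell, and there $\omega_{a,b}=\lambda_i$.
\end{itemize}
We will prove that
\begin{align}
\Box_{a,b}\log\ell&=0&&\text{in idle and crossing cells},\label{eq:tight1}\\
\tau_{a,b}=p_i\ \text{ and }\ \Box_{a,b}\log\ell&=-\log(K_{ii}+p_i)&&\text{in the cell of terminal }i.\label{eq:tight2}
\end{align}

Apply \eqref{eq:sum} to $f_{a,b}(p)=M_{G_{a,b}}(p)^{-1}$, for which $f_\emptyset=0$. Each entry of this matrix is an affine function divided by $\ell_{a,b}$. By \eqref{eq:affine} and \eqref{eq:dzero}, all vertex terms vanish. With $Q_{a,b}:=-\Box_{a,b}f$, condition \eqref{eq:stat} gives
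\begin{align}
\sum_{\rm cells}\omega_{a,b}Q_{a,b}={\rm diag}\Big(\frac{\lambda_i}{K_{ii}+p_i}\Big)_{i\in\cB}.\label{eq:Q}
\end{align}
We show by induction on $a+b$ that every $Q_{a,b}$ is diagonal. Observe that $Q_{a',b'}$ is zero outside the rows and columns in $G_{a'-1,b'-1}$.

In an idle cell the four terms cancel in pairs, so $Q_{a,b}=0$ and \eqref{eq:tight1} holds.

Consider a crossing cell. The set $G_{a'-1,b'-1}$ contains both $i$ and $j$ only if $a'\le a$ and $b'\le b$. By induction, no cell other than $(a,b)$ contributes to the $(i,j)$ entry of \eqref{eq:Q}. So the $(i,j)$ entry of $Q_{a,b}$ is zero. This is also the $(i,j)$ entry of $M_G(\tau_{a,b})^{-1}$. Hence, in a centered Gaussian vector with covariance $M_G(\tau_{a,b})$, the coordinates $i$ and $j$ are conditionally independent given the others. Its marginal densities therefore satisfy
\[
\pi_G\,\pi_{G\setminus\{i,j\}}=\pi_{G\setminus\{i\}}\,\pi_{G\setminus\{j\}} .
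\]
Take logarithms. The quadratic terms give $Q_{a,b}=0$, and the constant terms give \eqref{eq:tight1}.

Consider the cell of terminal $i$. Again, $G_{a'-1,b'-1}$ contains $i$ only if $a'\le a$ and $b'\le b$. By induction and \eqref{eq:Q}, row $i$ of $Q_{a,b}$ vanishes off the diagonal. This is also row $i$ of $M_G(\tau_{a,b})^{-1}$. Hence $M_G(\tau_{a,b})$ is block diagonal, with blocks $\{i\}$ and $G\setminus\{i\}$. It follows that $\Box_{a,b}\log\ell=-\log(K_{ii}+\tau_{a,b})$. It also follows that the only nonzero entry of $Q_{a,b}$ is $1/(K_{ii}+\tau_{a,b})$, in position $(i,i)$. This completes the induction.

The $(i,i)$ entry of \eqref{eq:Q} now reads $\lambda_i/(K_{ii}+\tau_{a,b})=\lambda_i/(K_{ii}+p_i)$, where $(a,b)$ is the cell of terminal $i$. Since $\lambda_i\ge\gamma_0>0$, we obtain \eqref{eq:tight2}.

{\em Step 4: Comparison with the code.} Put
\[
\cA_{a,b}:=\cW(S_a)\cap\cW(T_b),\qquad F_{a,b}:=F_{\cA_{a,b}},\qquad \psi_{a,b}:=F_{a,b}-\log\ell_{a,b}.
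\]
When $a=m$ or $b=m$ we have $\psi_{a,b}=F_\emptyset\le0$.

By Lemma~\ref{lem:F}, the function $\exp F_{a,b}$ is an infimum of affine functions on $[p_0,1]$. By \eqref{eq:affine}, $\exp\psi_{a,b}$ is then an infimum of affine functions of $\phi_{a,b}$. So it is concave in $\phi_{a,b}$, and the same holds for its logarithm. Thus $\Diamond_{a,b}\psi\ge0$ at every vertex, and \eqref{eq:sum} yields
\begin{align}
\sum_{\rm cells}\omega_{a,b}\Box_{a,b}\psi+\sum_a\gamma_a\psi_{a,0}(1)+\sum_b\nu_b\psi_{0,b}(p_0)\le0 .\label{eq:psi}
\end{align}

In any cell, the sets $\cA_{a-1,b}$ and $\cA_{a,b-1}$ have intersection $\cA_{a,b}$, and their union $\cA'$ is contained in $\cA'':=\cA_{a-1,b-1}$. By Lemma~\ref{lem:F},
\[
\Box_{a,b}F\ge F_{\cA'}(\tau_{a,b})-F_{\cA''}(\tau_{a,b})\ge0 .
\]
In the cell of terminal $i$ we have $\tau_{a,b}=p_i$ and $\cW_i\subseteq\cA''$. Moreover $D_i\notin\cA'$, since no other terminal knows $D_i$. Therefore
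\[
n\,\Box_{a,b}F\ge I\big(D_i;\bY(p_i)\,\big|\,\cA''\setminus\{D_i\}\big)\ge I\big(D_i;\bY(p_i)\,\big|\,\cW_i\setminus\{D_i\}\big),
\]
where the last step uses the independence of the messages. On the boundary,
\begin{align*}
\psi_{a,0}(1)&=-\log\det M_{S_a}(1),\\
\psi_{0,b}(p_0)&=\frac1nI(\bX;\bY(p_0)|\cW(T_b))+\log p_0-\log\det M_{T_b}(p_0).
\end{align*}
Substituting these relations, together with \eqref{eq:tight1} and \eqref{eq:tight2}, into \eqref{eq:psi} gives \eqref{eq:extremal}.
\end{IEEEproof}

\begin{remark}
There is one crossing cell for each pair of terminals that the two chains order differently. Each such cell is an auxiliary receiver in the sense of Ozarow, so the proof uses up to $\binom m2$ of them. By \eqref{eq:order}, all noise levels lie in $[p_0,1]$. This is why the argument needs \eqref{eq:strong}.
\end{remark}

\section{Capacity regions in Gaussian noise}
\label{sec:capacity}

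\subsection{Broadcast phase}

\begin{theorem}
\label{thm:main}
Suppose that $|h_0|\ge|h_i|$ for all $i\in\cB$. Then $\cC=\RG$ for every $m$, every power $P>0$, and every pattern of side information allowed in Section~\ref{sec:prelim}.
\end{theorem}

\begin{IEEEproof}
By Corollary~\ref{cor:inner}, it remains to prove $\cC\subseteq\RG$.

{\em Step 1: Fano's inequality.} Once the base station has decoded the uplink messages, it has the side information of every terminal. By \eqref{eq:strong} it can also simulate the output of every terminal. It can therefore decode all messages. For a reliable sequence of codes, Fano's inequality gives
\begin{align}
nd_i&\le I(D_i;\bY(p_i)|\cW_i\setminus\{D_i\})+o(n),\label{eq:fano1}\\
n\ub(T)&\le I(\bX;\bY(p_0)|\cW(T))+o(n).\label{eq:fano2}
\end{align}
In particular $\ub(\emptyset)\le-\log p_0$. By time sharing with a tuple of small positive rates, the achievable tuples that satisfy
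\[
d_i>0\ \text{ for all }i,\qquad \ub(\emptyset)<-\log p_0
\]
are dense in $\cC$. Since $\RG$ is closed, it suffices to treat such a tuple $R$. Until Step 6 we also assume that $p_0<p_i$ for all $i\in\cB$.

{\em Step 2: An optimization problem.} Fix an integer $q\ge1$. Keep the numbers $d_i$ and $\ub(T)$ fixed at their values for $R$. On the open set of pairs $(K,d')$ with $M(p_0)\succ0$ and $d'>0$, maximize
\[
\Phi(d'):=-\sum_i(d_i/d_i')^q
\]
subject to the constraints
\[
A_T:=\alpha_K(T)-d'(T)\ge0,\qquad B_T:=\beta_K(T)-d'(T)-\ub(T)\ge0\qquad(T\ne\emptyset).
\]
We do not impose $K\succeq0$. Note that $A_\emptyset=0$ and that $B_\emptyset$ is a positive constant.

The problem is feasible. Indeed, for $K=kI$ with $k$ large, $\alpha_K(T)=\sum_{i\in T}(1-p_i)/k+O(k^{-2})$ is positive, and $\beta_K(T)$ tends to $-\log p_0>\ub(T)$.

The maximum is attained. On a superlevel set of $\Phi$, each $d_i'$ is bounded away from zero. The constraint
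\[
d_i'\le\log\frac{K_{ii}+1}{K_{ii}+p_i}
\]
and the inequality $K_{ii}>-p_0$ then bound both $K_{ii}$ and $d_i'$ from above. So $M(p_0)$ is bounded. The constraint $B_\cB\ge0$ gives $\det M(p_0)\ge p_0\prod_i(p_i-p_0)>0$. Hence the feasible part of a superlevel set is compact.

Let $(K,d')$ be a maximizer and put $\rho_i:=d_i/d_i'$. Decreasing all the $d_i'$ strictly increases every constraint function, so the Mangasarian--Fromovitz constraint qualification holds. There are therefore Karush--Kuhn--Tucker multipliers $\gamma_T\ge0$ for $A_T$ and $\nu_T\ge0$ for $B_T$. They vanish on inactive constraints and satisfy
\begin{gather}
\lambda_i:=\sum_{T\ni i}(\gamma_T+\nu_T)=\frac{q\rho_i^q}{d_i'}>0,\label{eq:kkt1}\\
\sum_T\gamma_TM_T(1)^{-1}+\sum_T\nu_TM_T(p_0)^{-1}={\rm diag}\Big(\frac{\lambda_i}{K_{ii}+p_i}\Big)_{i\in\cB}.\label{eq:kkt2}
\end{gather}

{\em Step 3: Two chains.} The set of all such multipliers is compact by \eqref{eq:kkt1}. Choose multipliers that maximize $\sum_T(\gamma_T+\nu_T)|T|^2$. We use the standard uncrossing argument. At every point of the open domain, $A_T$ and $B_T$ are submodular in $T$, because logarithms of principal minors are submodular and $\ub$ is supermodular.

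Suppose that $\gamma_S,\gamma_T>0$ for two incomparable sets. The function $A_S+A_T-A_{S\cup T}-A_{S\cap T}$ is nonnegative on the domain and nonpositive at the maximizer. So it vanishes there together with its gradient, and $A_{S\cup T}=A_{S\cap T}=0$ there. We may then move equal weight from $S$ and $T$ to $S\cup T$ and $S\cap T$, discarding any weight on $\emptyset$. This preserves the optimality conditions and increases $\sum_T\gamma_T|T|^2$, a contradiction. The same argument applies to $\nu$. In that case $S\cap T$ cannot be empty, since $B_\emptyset>0$.

Thus $\gamma$ and $\nu$ are each supported on a chain. We complete both to maximal chains by adding sets of weight zero.

{\em Step 4: $\gamma_\cB>0$ and $K\succeq0$.} If $\gamma_\cB=0$, some terminal $i$ lies in no set of the support of $\gamma$. Multiply \eqref{eq:kkt2} on the right by $M(p_0)$ and read off the $(i,i)$ entry. This gives
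\[
\lambda_i=\lambda_i\,\frac{K_{ii}+p_0}{K_{ii}+p_i},
\]
which is impossible because $\lambda_i>0$ and $p_0<p_i$. Hence $\gamma_\cB>0$, and so $A_\cB=0\le B_\cB$. It follows that
\[
p_0\det M(1)\le\det M(p_0).
\]
Since $\det M(p)$ is affine, this says that $\det M(0)\ge0$. Therefore $\det M(p)>0$ on $(0,p_0]$. As $M(p_0)\succ0$, continuity gives $M(p)\succ0$ on this interval. Thus $K\succeq0$.

{\em Step 5: The converse.} By \eqref{eq:kkt2} and Steps 3 and 4, Theorem~\ref{thm:chains} applies. Together with \eqref{eq:fano1} and \eqref{eq:fano2}, it gives
\begin{align*}
\sum_i\lambda_id_i+\sum_T\nu_T\ub(T)&\le\sum_T\gamma_T\alpha_K(T)+\sum_T\nu_T\beta_K(T)\\
&=\sum_i\lambda_id_i'+\sum_T\nu_T\ub(T).
\end{align*}
The equality is complementary slackness. By \eqref{eq:kkt1}, we conclude that $\sum_i\rho_i^q(\rho_i-1)\le0$. We have $\rho^q(1-\rho)\le1/(q+1)$ for all $\rho\ge0$. Hence every $\rho_i$ satisfies
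\[
\rho_i\le c_q:=1+\frac m{q+1}.
\]
So $d/c_q\le d'$, and $R/c_q$ satisfies \eqref{eq:Ga} and \eqref{eq:Gb} with the matrix $K\succeq0$. Letting $q\to\infty$ shows that $R\in\RG$.

{\em Step 6: Ties.} Suppose that $p_i=p_0$ for some $i\in\cB$. Replace $p_0$ by $p_0e^{-\eta}$ with $\eta>0$. The tuple $R$ remains achievable, so $R/c_q$ satisfies the constraints of the improved channel for some $K\succeq0$. The determinant $\det M_T(p)$ is nondecreasing in $p$. Returning to $p_0$ therefore lowers each $\beta_K(T)$ by at most $\eta$. It follows that $(1/c_q-\eta/\min_id_i)R\in\RG$ for small $\eta$. Now let $\eta\to0$ and $q\to\infty$.
\end{IEEEproof}

\begin{remark}
Take $L=1$. Theorem~\ref{thm:main} then gives the private-message capacity region of the Gaussian broadcast channel with $m+1$ receivers for all $4^m$ side information graphs in which every arc begins or ends at the strongest receiver.
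\end{remark}

\subsection{FMABC protocol}
The Full Multiple Access Broadcast (FMABC) protocol of \cite{KSD} uses the own-message model and has two phases, of relative durations $\Delta_1+\Delta_2=1$. In the first phase all nodes $i\in\{0\}\cup\cB$ transmit to the relay, with powers $P_i$ and gains $h_{i,{\sf r}}$. In the second phase the relay broadcasts. Only the relay listens in the first phase, so direct links play no role.

Put $R_0=d(\cB)$ and $R_i=u_i$ for $i\in\cB$. Let $\cC_{\rm MAC}$ be the set of nonnegative tuples with
\[
\sum_{i\in S}R_i\le\log\Big(1+\sum_{i\in S}|h_{i,{\sf r}}|^2P_i\Big)\qquad\text{for all }S\subseteq\{0\}\cup\cB .
\]

\begin{corollary}
\label{cor:fmabc}
Assume \eqref{eq:strong} and fix the phase durations.
\begin{enumerate}
\item If the relay is required to decode all messages, the capacity region of the FMABC protocol is $\Delta_1\cC_{\rm MAC}\cap\Delta_2\RG$.
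\item For arbitrary relay operation, the capacity region is contained in $\Delta_2\RG$. It equals $\Delta_2\RG$ whenever $\Delta_2\RG\subseteq\Delta_1\cC_{\rm MAC}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
A multiple access code followed by the code of Corollary~\ref{cor:inner} achieves the intersection. Whatever the relay does, its signal is a random function of the messages. Theorem~\ref{thm:main} allows random encoders, so the rates lie in $\Delta_2\RG$. If the relay decodes all messages, the multiple access converse \cite[Chapter~4]{EK} places the rates in $\Delta_1\cC_{\rm MAC}$ as well.
\end{IEEEproof}

\section{A terminal stronger than the base station}
\label{sec:sharp}

The region $\RG$ is achievable for all gains, but without \eqref{eq:strong} it need not be convex. In the next theorem, the ratio of the SNR of terminal 3 to that of the base station tends to $g$ as $\epsilon\to0$.

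\begin{theorem}
\label{thm:sharp}
Fix $g>1$. Consider the own-message model with $m=3$ and
\[
p_0=p_1=p_2=1-\epsilon,\qquad p_3=1-g\epsilon .
\]
For all sufficiently small $\epsilon>0$, the region $\RG$ is not convex. In particular, $\RG$ is a proper subset of $\cC$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The relay gains by serving terminal 2 alone for half of the time, and terminals 1 and 3 together for the other half.

\section{Conclusion}
\label{sec:conclusion}
When the base station is the strongest receiver, one Gaussian Marton code with joint decoding at the base station achieves the capacity region of the relay broadcast phase, for any number of terminals. The converse follows from submodularity and Costa's inequality, applied on a grid whose noise levels are determined by the optimal covariance matrix. The capacity region for general $m$ with a weaker base station remains open, and Theorem~\ref{thm:sharp} shows that it has a different form. We have also left open the best use of the multiple access phase when the relay need not decode, and the protocols in which nodes overhear noisy signals on direct links.

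\appendices

\section{Proof of Theorem~\ref{thm:inner}}
\label{app:inner}

\begin{IEEEproof}
Delete the terminals with $d_i=0$, which have nothing to decode, and scale the rates down slightly. Every remaining inequality with a positive left side is then strict. If $\ub(\emptyset)=0$, the base station has nothing to decode and its part of the analysis is omitted.

We use the multivariate covering lemma \cite[Lemma~8.2]{EK}. Suppose that, for each $j$, we draw $e^{nr_j}$ sequences i.i.d.\ from $p(v_j)$, all independently. Suppose also that $r(S)>\sum_{j\in S}H(V_j)-H(V_S)$ for every nonempty $S$. Then, for small enough $\epsilon'$, some choice of one sequence for each $j$ is jointly $\epsilon'$-typical, with probability tending to one.

{\em Random code generation:} Put $V_0:=(X,V_1,\dots,V_m)$. For small $\delta>0$ put
\[
r_i:=I(V_i;Y_i)-d_i-\delta\quad(i\in\cB),\qquad r_0:=\sum_{i\in\cB}\big(H(V_i)-r_i\big)+\delta .
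\]
For a value $w$ of all the messages, let $w_i$ be its restriction to $\cW_i$, and let $w_0=w$. For $0\le i\le m$, each value of $w_i$, and $1\le l_i\le e^{nr_i}$, independently draw a sequence ${\bf v}_i(w_i,l_i)$ i.i.d.\ from $p(v_i)$.

{\em Encoding:} The relay finds $l=(l_0,\dots,l_m)$ for which the $m+1$ sequences ${\bf v}_i(w_i,l_i)$ are jointly $\epsilon'$-typical. It sends the $X$-component of ${\bf v}_0(w,l_0)$.

{\em Decoding:} Let $\epsilon>\epsilon'$. Terminal $i$ finds the unique value of $D_i$ for which some ${\bf v}_i(w_i,l_i)$, consistent with its side information, is jointly $\epsilon$-typical with ${\bf y}_i$. The base station finds the unique $w'$, consistent with its side information, for which some tuple $({\bf v}_i(w_i',l_i'))_{i=0}^m$ is jointly $\epsilon$-typical with ${\bf y}_0$.

{\em Error analysis:} We write $\delta(\epsilon)$ for quantities that vanish with $\epsilon$. For $S\subseteq\cB$, the covering condition follows from \eqref{eq:Da} when $\delta$ is small. For $S=T\cup\{0\}$ it reads $r_0+r(T)>\sum_{i\in T}H(V_i)$, which holds because $r_i\le H(V_i)$. So encoding succeeds with high probability. The transmitted tuple is then typical with the outputs with high probability.

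At terminal $i$, the codewords with a wrong value of $D_i$ are independent of ${\bf y}_i$. Since $d_i+r_i<I(V_i;Y_i)$, its error probability vanishes.

At the base station, the chosen $l$ depends on codewords that also occur in competing tuples. We handle this by a union bound over $l$. Let $E_l$ be the event that the tuple with index $l$ is $\epsilon'$-typical. Let $E_l'$ be the event that some $w'\ne w$ passes the test of the base station when that tuple is sent. The probability that encoding succeeds and a wrong $w'$ passes is at most
\[
\sum_lP[E_l]\,P[E_l'|E_l].
\]
By the choice of $r_0$ we have $\sum_lP[E_l]\le e^{n(\delta+\delta(\epsilon))}$.

Given $E_l$, all other codewords keep their independent distributions. Classify the pairs $(w',l')$ with $w'\ne w$ by the set
\[
T=\{i\in\cB:(w_i',l_i')=(w_i,l_i)\}.
\]
There are at most $\exp\{n(\ub(T)+r_0+r(\cB\setminus T))\}$ pairs in the class $T$. For each of them, the codewords numbered $0$ and $i\in\cB\setminus T$ are independent of $({\bf v}_T,{\bf y}_0)$. Such a pair passes with probability at most $e^{-n(\kappa_T-\delta(\epsilon))}$, where
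\begin{align*}
\kappa_T&=H(V_0)+\sum_{i\in\cB\setminus T}H(V_i)-H(V_0|V_T,Y_0)\\
&=H(V_T)+I(X;Y_0|V_T)+\sum_{i\in\cB\setminus T}H(V_i).
\end{align*}
The total contribution of the class $T$ therefore has exponent at most
\[
d(T)+\ub(T)-H(V_T)+\sum_{i\in T}H(V_i|Y_i)-I(X;Y_0|V_T)+(m+2)\delta+\delta(\epsilon).
\]
By \eqref{eq:Db}, this is negative for small $\delta$ and $\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{IEEEproof}
We set $u_2=u_3=0$. Write $(g_1,g_2,g_3)=(1,1,g)$ and $\Lambda=2g-1$.

{\em Normalization:} Let $\Gamma$ be the correlation matrix of $K+J$. Put
\[
\xi_i=(K_{ii}+1)^{-1/2},\qquad s_i=\xi_i^2,\qquad \sigma=s_1+s_2+s_3,\qquad \zeta=\max_{i\ne j}|\Gamma_{ij}| .
\]
Diagonal scaling turns $M(p)$ into $\Gamma-(1-p)\xi\xi^{\sf T}$, and $K\succeq0$ into $\Gamma\succeq\xi\xi^{\sf T}$. Thus
\begin{align*}
\alpha(T)&=\log\det\Gamma_T-\sum_{i\in T}\log(1-\epsilon g_is_i),\\
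\beta(T)&=\log\det(\Gamma-\epsilon\xi\xi^{\sf T})_T-\sum_{i\in T}\log(1-\epsilon g_is_i)-\log(1-\epsilon).
\end{align*}
The constraint $\alpha(\cB)\ge0$ gives $1-\zeta^2\ge\det\Gamma\ge1-O(\epsilon)$, so $\zeta=O(\sqrt\epsilon)$. By compactness, every point of the closed set $\RG$ satisfies the constraints for some such pair $(\Gamma,\xi)$, where we now allow $\xi_i=0$.

Add \eqref{eq:Ga} for $\cB$, $\Lambda-1$ times \eqref{eq:Ga} for $\{1,2\}$, and \eqref{eq:Gb} for $\{2,3\}$. The result is ${\cal L}(R)\le\Psi(\Gamma,\xi)$, where
\begin{align*}
{\cal L}(R)&:=\Lambda d_1+2gd_2+2d_3+u_1+\log(1-\epsilon),\\
\Psi&:=\alpha(\cB)+(\Lambda-1)\alpha(\{1,2\})+\beta(\{2,3\})+\log(1-\epsilon).
\end{align*}
Taylor expansion gives
\begin{multline}
\Psi=\Lambda\epsilon\sigma+\frac{\epsilon^2}2\big[\Lambda(s_1^2+s_2^2)+(2g^2-1)s_3^2\big]\\
-\Lambda\Gamma_{12}^2-\Gamma_{13}^2-\Gamma_{23}^2-(\Gamma_{23}-\epsilon\xi_2\xi_3)^2+O((\zeta+\epsilon)^3).\label{eq:taylor}
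\end{multline}
Define
\[
\Theta(s):=\frac\Lambda2(s_1+s_2)^2+(2g^2-1)\Big(\frac{s_3^2}2+s_2s_3\Big)+\Lambda^2s_1s_3 .
\]
On the simplex $\sigma=1$ this equals
\[
\frac\Lambda2+2g(g-1)s_3+(g-1)s_3\big[2(g-1)s_1-gs_3\big].
\]
Fix $\theta$ with $0<g\theta<2(g-1)(1-\theta)$. Put $s'=(0,1,0)$, $s''=(1-\theta,0,\theta)$ and $\bar s=(s'+s'')/2$. The function $\Theta$ is strictly convex on the segment from $s'$ to $s''$, so
\begin{align}
\Theta(\bar s)<\tfrac12\big(\Theta(s')+\Theta(s'')\big).\label{eq:gap}
\end{align}

{\em Two points of $\RG$:} Let $R'$ have $d_2=-\log(1-\epsilon)$ and all other rates zero. It is feasible with $\Gamma=I$ and $\xi=(0,1,0)$, and
\[
{\cal L}(R')=\Lambda\epsilon+\epsilon^2\Theta(s')+O(\epsilon^3).
\]

For $R''$, take $\Gamma_{12}=\Gamma_{23}=0$ and $\Gamma_{13}=\Lambda\epsilon\sqrt{\theta(1-\theta)}$. Take $s=\sigma s''$, with $\sigma$ chosen so that $\xi^{\sf T}\Gamma^{-1}\xi=1$. Then $\Gamma\succeq\xi\xi^{\sf T}$ and $\sigma=1+2\Lambda\epsilon\theta(1-\theta)+O(\epsilon^2)$. Put
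\[
d_1=\alpha(\{1\}),\qquad d_2=0,\qquad d_3=\alpha(\{1,3\})-\alpha(\{1\}),\qquad u_1=\beta(\{3\})-d_3 .
\]
These rates satisfy $d_i=\epsilon g_is_i''+O(\epsilon^2)$ and $u_1=(1-\theta)\epsilon+O(\epsilon^2)$. All constraints hold, because $\alpha$ is submodular, $\beta\ge\alpha$, and $u_1<\beta(\emptyset)$. The three constraints in ${\cal L}$ hold with equality. Hence \eqref{eq:taylor} gives
\[
{\cal L}(R'')=\Lambda\epsilon+\epsilon^2\Theta(s'')+O(\epsilon^3).
\]
Both choices of $(\Gamma,\xi)$ are limits of admissible choices with all $\xi_i>0$, in which the unused terminals have zero rates and stay uncorrelated with the others. So $R',R''\in\RG$.

{\em The midpoint:} Suppose that $\bar R=(R'+R'')/2$ satisfies the constraints for some $(\Gamma,\xi)$. The constraints \eqref{eq:Ga} for single terminals give $s_i\ge\bar s_i-O(\epsilon)$. From $\Gamma\succeq\xi\xi^{\sf T}$ we get
\begin{align}
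\sigma^2\le\xi^{\sf T}\Gamma\xi=\sigma+2\sum_{i<j}\xi_i\xi_j\Gamma_{ij}\le\sigma(1+2\zeta).\label{eq:sigma}
\end{align}
Together with \eqref{eq:taylor}, this yields
\[
\Lambda\epsilon-O(\epsilon^2)\le{\cal L}(\bar R)\le\Lambda\epsilon(1+2\zeta)-\zeta^2+O(\epsilon^2+\zeta^3).
\]
Since $\zeta=O(\sqrt\epsilon)$, it follows that $\zeta=O(\epsilon)$. Hence $s=\bar s+O(\epsilon)$, and \eqref{eq:sigma} gives
\[
\sigma\le1+2\sum_{i<j}\xi_i\xi_j\Gamma_{ij}+O(\epsilon^2).
\]
Insert this bound in the first term of \eqref{eq:taylor}. The resulting quadratic is largest at $\Gamma_{12}=\epsilon\xi_1\xi_2$, $\Gamma_{13}=\Lambda\epsilon\xi_1\xi_3$ and $\Gamma_{23}=g\epsilon\xi_2\xi_3$. Therefore
\[
{\cal L}(\bar R)\le\Lambda\epsilon+\epsilon^2\Theta(\bar s)+O(\epsilon^3).
\]
But ${\cal L}(\bar R)=\frac12({\cal L}(R')+{\cal L}(R''))$, so this contradicts \eqref{eq:gap} for small $\epsilon$.
\end{IEEEproof}

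\end{document}
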